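\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf On Rukhin's functional equation}
\centerline{\bf for characteristic functions with zeros}

\vskip 1 cm

\begin{center}
\parbox{125mm}{\small
Let $X$ be a second countable locally compact Abelian group and let $n\ge3$.
We study distributions $\mu$ on $X$ whose characteristic function, which is allowed to vanish, satisfies
$$
\prod_{j=1}^{n}\widehat\mu(y_j+y)=\prod_{j=1}^{n}\widehat\mu(y_j-y)
\quad\text{whenever}\quad \sum_{j=1}^{n}y_j=0.
$$
We find all groups $X$ on which every solution invariant under no nonzero shift is a convolution of a Gaussian distribution and a distribution on $\{x:2x=0\}$. They include all finite-dimensional groups without a circle subgroup. We also find all groups on which every solution is a convolution of a Gaussian distribution, the Haar distribution of a compact subgroup $K$ and a distribution on $\{x:2x\in K\}$, and we list the solutions on these groups. For $n\not\equiv2\pmod 4$ they are exactly the groups whose connected component of zero has no element of order $n$.}
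\end{center}

\vskip 1 cm

This note concerns the functional equation by which A.L. Rukhin characterized Gaussian distributions on groups through the optimality of an estimate. Our aim is to remove the assumption that the characteristic function has no zeros.

Throughout, $X$ is a second countable locally compact Abelian group with character group $Y$ and pairing $(x,y)$, and $n\ge3$ is a fixed integer. We write $X_{(k)}=\{x:kx=0\}$ and $X^{(k)}=\{kx:x\in X\}$, and similarly for other groups. Further, $c_X$ is the connected component of zero, $b_Y$ is the subgroup of compact elements of $Y$, $A(Y,K)$ is the annihilator of $K$, $\mathbb{T}$ is the circle group and $\mathbb{Z}(k)$ is the cyclic group of order $k$. A \emph{circle subgroup} is a subgroup topologically isomorphic to $\mathbb{T}$. Standard facts of duality and structure theory are taken from \cite{HR}.

Let ${\rm M}^1(X)$ be the set of probability distributions on $X$, and let $\widehat\mu(y)=\int_X(x,y)\,d\mu(x)$. We write $E_x$ for the unit mass at $x$ and $m_K$ for the Haar distribution of a compact subgroup $K$. Thus $\widehat m_K$ is the indicator of the open subgroup $A(Y,K)$. The class $\Gamma(X)$ of Gaussian distributions consists of all $\gamma$ with
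\begin{equation}\label{gauss}
\widehat\gamma(y)=(x,y)\exp\{-\varphi(y)\},
\end{equation}
where $x\in X$, the function $\varphi\ge0$ is continuous, and $\varphi(u+v)+\varphi(u-v)=2\varphi(u)+2\varphi(v)$. If $x=0$, we say that $\gamma$ is symmetric.

We call $\mu\in{\rm M}^1(X)$ a \emph{solution} if
\begin{equation}\label{eq}
\prod_{j=1}^{n}\widehat\mu(y_j+y)=\prod_{j=1}^{n}\widehat\mu(y_j-y),\qquad
\sum_{j=1}^{n}y_j=0,\quad y_1,\dots,y_n,y\in Y.
\end{equation}
For an independent sample $\xi_1,\dots,\xi_n$ from $\mu$, this means that the conditional distribution of $\xi_1+\dots+\xi_n$ given $(\xi_2-\xi_1,\dots,\xi_n-\xi_1)$ is symmetric.

Rukhin \cite{Ru} (see also \cite[\S 7.10]{KLR}) derived (\ref{eq}) from the optimality of the sample sum as an estimate of $n\theta$, where $\theta$ is a shift parameter. He showed that a solution with $\widehat\mu^n>0$ is Gaussian if $X_{(2)}=\{0\}$. The closest earlier result is due to Feldman and Graczyk \cite[Theorem 1]{FG}: \emph{if $X$ has no circle subgroup, then every solution with nonvanishing characteristic function belongs to $\Gamma(X)*{\rm M}^1(X_{(2)})$.} Their proof starts by taking the logarithm of $|\widehat\mu|^2$, and we know of no description of the solutions on general groups when zeros are allowed.

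For the related Kac--Bernstein equation, which expresses the independence of the sum and the difference of two independent variables, zeros have been treated. Feldman \cite{Fe86} (see also \cite[\S 7]{FeB}) proved that all its solutions are convolutions of Gaussian and Haar distributions exactly when $c_X$ has no element of order 2. Later results are in \cite{Fe15,Fe21,Sa}. That theorem is the model for Theorem 3 below, and the idea of excluding circle subgroups from a factor-group $X/K$ also comes from it. The Kac--Bernstein equation, however, shows at once that the set where both characteristic functions are nonzero is a subgroup. For (\ref{eq}) the set $\{\widehat\mu\ne0\}$ need not be a subgroup, and much of our work consists in studying it.

For a compact subgroup $K$ put $\widetilde K=\{x\in X:2x\in K\}$. We ask when a solution has the form
\begin{equation}\label{form}
\mu=\gamma*m_K*\pi,\qquad \gamma\in\Gamma(X),\quad K\text{ a compact subgroup},\quad \pi\in{\rm M}^1(\widetilde K).
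\end{equation}
Let $K_\mu=\{x\in X:\mu*E_x=\mu\}$. This subgroup is the annihilator of the open set $\{\widehat\mu\neq0\}$, so it is compact. In (\ref{form}) we always have $K\subset K_\mu$. Hence for $K_\mu=\{0\}$ representation (\ref{form}) says that $\mu\in\Gamma(X)*{\rm M}^1(X_{(2)})$.

The answers depend on one invariant of the group. Put $n_0=n$ for odd $n$ and $n_0=n/2$ for even $n$, and let
$$
r(X)=\sup\{s\ge0:\ c_X\text{ contains a subgroup isomorphic to }\mathbb{Z}(n_0)^s\}.
$$
Recall that $c_X\cong\mathbb{R}^d\times G$, where $G$ is a compact connected subgroup of $X$. Its character group $D$ is countable, discrete and torsion-free, and $Y/b_Y\cong\mathbb{R}^d\times D$. For a prime $p$, let $r_p$ be the dimension of $D/D^{(p)}$ over the field with $p$ elements. The group $G$ is divisible and $G_{(p)}$ is dual to $D/D^{(p)}$. Therefore
\begin{equation}\label{rank}
r(X)=\min_{p\mid n_0}r_p,\qquad Y/(Y^{(k)}+b_Y)\cong D/D^{(k)}\quad(k\ge1).
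\end{equation}
In particular, $r(X)\le{\rm rank}\,D\le\dim X$.

We begin with the extension of the Feldman--Graczyk theorem. Theorems 2 and 3 then give the exact classes of groups, and Theorem 4 lists the solutions of the form (\ref{form}).

\bigskip

{\bf Theorem 1}. {\it Let $\mu$ be a solution such that $X/K_\mu$ has no circle subgroup. Assume that at least one of the following conditions holds:

$(a)$ for each $y$ with $\widehat\mu(y)\ne0$ there is an integer $k\ge2$ with $\widehat\mu(ky)\ne0$;

$(b)$ $r(X)<\infty$, which is the case if $X$ is finite-dimensional;

$(c)$ $n$ is even and $X_{(2)}=\{0\}$.

\noindent Then $\mu$ has the form $(\ref{form})$. Conversely, every distribution of the form $(\ref{form})$ satisfies $(a)$ with $k=2$.}

\bigskip

The proof uses seven lemmas. In them $\mu$ is an arbitrary solution, and nothing is assumed about circle subgroups. Put
$$
f=\widehat\mu,\qquad N=\{y:f(y)\ne0\},\qquad P=\{h\in Y:N+h=N\},
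$$
$$
T=\{t\in Y:kt\in P\text{ for some }k\ge1\}.
$$
The set $N$ is open, symmetric and contains $0$. Let $M$ be the open subgroup generated by $N$, and let $N_k$ be the set of sums of $k$ elements of $N$. Then $P$ and $T$ are subgroups, $Y/T$ is torsion-free, $P\subset N=N_1\subset N_2\subset\cdots$, and $N_k+P=N_k$. Between elements of $Y$ the sign $\equiv$ means congruence modulo $P$.

With $u_j=y_j+y$, equation (\ref{eq}) becomes
\begin{equation}\label{equ}
\prod_{j=1}^nf(u_j)=\prod_{j=1}^nf(u_j-2y)\quad\text{whenever}\quad\sum_{j=1}^nu_j=ny.
\end{equation}
Since $u_1$ can be changed within its coset of $P$, this gives
\begin{equation}\label{refl}
u_1,\dots,u_n\in N,\quad \sum_{j=1}^n u_j\equiv ny\quad\Longrightarrow\quad u_j-2y\in N\ \text{ for all }j.
\end{equation}
We shall also use the following identity. If $Q(u)=\Phi(u,u)$, where $\Phi$ is a real symmetric biadditive function on an Abelian group, then expanding gives
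\begin{equation}\label{quad}
\sum_{j=1}^nQ(u_j-h)=\sum_{j=1}^nQ(u_j)\quad\text{whenever}\quad 2\sum_{j=1}^nu_j=nh.
\end{equation}

\bigskip

{\bf Lemma 1}. {\it $(i)$ If $ny\in N_{n-2}$, then $h=2y$ belongs to $P$ and
\begin{equation}\label{kb}
f(h+u)f(h-u)=f(h)^2|f(u)|^2,\qquad u\in Y.
\end{equation}
Moreover, every $h\in N$ satisfying $(\ref{kb})$ belongs to $P$.

$(ii)$ The subgroup $T$ is open and contains $b_Y$. If $t\in T$ has order $k$ modulo $P$, then $\gcd(k,n)\le2$, and $2t\equiv nt'$ for some $t'\in T$.}

\bigskip

{\bf Proof}. $(i)$ Write $-ny=u_3+\dots+u_n$ with $u_j\in N$. Apply (\ref{equ}), with $-y$ in place of $y$, to $(u,-u,u_3,\dots,u_n)$:
$$
|f(u)|^2\prod_{j=3}^nf(u_j)=f(h+u)f(h-u)\prod_{j=3}^nf(u_j+h).
$$
For $u=0$ the left-hand side is nonzero, so $h\in N$. Dividing the identity by its case $u=0$ gives (\ref{kb}). If $h\in N$ satisfies (\ref{kb}), then $u\pm h\in N$ for all $u\in N$, that is, $h\in P$.

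$(ii)$ By $(i)$, $T$ contains the neighbourhood $\{y:ny\in N\}$ of zero. Every compact element has a positive multiple in this neighbourhood, so $b_Y\subset T$. Let $\delta=\gcd(k,n)$. Then $n(k/\delta)t\in P\subset N$, and $(i)$ gives $(2k/\delta)t\in P$. Hence $\delta\le2$. Write $2=\alpha n+\beta k$ with integers $\alpha,\beta$, and take $t'=\alpha t$.

\bigskip

{\bf Lemma 2}. {\it Each of the inclusions $N\subset T$ and $M^{(2)}\subset P$ is equivalent to $(a)$.}

\bigskip

{\bf Proof}. Clearly $M^{(2)}\subset P$ implies $N\subset T$, and $N\subset T$ implies $(a)$. Assume $(a)$ and let $a\in N$. By Lemma 1 it suffices to show that $na\in N_{n-2}$. Take the least $k\ge2$ with $ka\in N$.

Suppose that $k>n$, and write $k=ni+j$ with $i\ge1$, $0\le j<n$. Apply (\ref{refl}) with $y=ia$ to the tuple consisting of $ka$, $j$ copies of $-a$ and $n-1-j$ zeros. We get $(k-2i)a\in N$. But $2\le(n-2)i+j=k-2i<k$, a contradiction. Thus $k\le n$.

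If $k\ge3$, then $na=ka+(n-k)a\in N_{n-k+1}\subset N_{n-2}$. If $k=2$ and $n\ge4$, then $na=2a+2a+(n-4)a\in N_{n-2}$. If $k=2$ and $n=3$, then (\ref{refl}) for $(2a,2a,-a)$ and $y=a$ gives $3a\in N$.

\bigskip

{\bf Lemma 3}. {\it If $r(X)<\infty$, then $N$ meets only finitely many cosets of $T$. If $r(X)=0$, then $N\subset T$.}

\bigskip

{\bf Proof}. Choose a prime $p\mid n_0$ with $r_p=r(X)$. Put $q=p$ if $p$ is odd and $q=4$ if $p=2$. Then $q\mid n$. By (\ref{rank}) and Lemma 1, the subgroup $Y^{(q)}+T$ has index at most $|D/D^{(q)}|=q^{r(X)}$. It is therefore enough to prove that
$$
a,a'\in N,\quad a-a'=qz+t,\quad t\in T\qquad\Longrightarrow\qquad z\in T.
$$

Let $p$ be odd. By Lemma 1 the order of $t$ modulo $P$ is prime to $p$, so $t\equiv pt_1$ with $t_1\in T$. Replacing $z$ by $z+t_1$ and $a$ by a congruent element, we may assume that $a-a'=pz$. If $n>3$, then $2n/p\le n-2$. Hence $nz=(n/p)(a-a')\in N_{n-2}$ and $2z\in P$.

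If $n=3$, put $a_k=a'+kz$, so that $a_0,a_3\in N$. Whenever $a_k,a_{k+3}\in N$, property (\ref{refl}) for $(a_k,a_k,a_{k+3})$ and $y=a_{k+1}$ gives $a_{k-1},a_{k+2}\in N$. By induction $a_{-9}\in N$. Now (\ref{refl}) for $(a_0,-a_{-9},0)$ and $y=3z$ gives $6z\in N$. By Lemma 1, $4z\in P$.

Finally let $q=4$. Since $4\mid n$, Lemma 1 gives $t_1\in T$ with $(n/2)t\equiv nt_1$, and then $t_2\in T$ with $2t_1\equiv4t_2$. Put $y=2z+t_1$ and $w=z+t_2$. Then $ny\equiv(n/2)(a-a')$. Applying (\ref{refl}) to $n/2$ copies of $a$ and $n/2$ copies of $-a'$, we get $a''=a-2y\in N$. As $4w\equiv2y=a-a''$, we have $nw\in N_{n/2}\subset N_{n-2}$. So $2w\in P$ and $z\in T$.

\bigskip

{\bf Lemma 4}. {\it If $(c)$ holds, then $N=P=M$ and $(\ref{kb})$ holds for all $h\in M$. In particular, $(a)$ holds.}

\bigskip

{\bf Proof}. If $h=2y\in N$, then $ny=(n/2)h\in N_{n/2}\subset N_{n-2}$, so $h$ satisfies (\ref{kb}). Since $X_{(2)}=\{0\}$, the subgroup $Y^{(2)}$ is dense in $Y$. The set $N$ is open, so by continuity (\ref{kb}) holds for all $h\in N$. By Lemma 1, $N\subset P$.

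\bigskip

Next we separate the Gaussian factor.

\bigskip

{\bf Lemma 5}. {\it Assume $(a)$. There is a continuous homomorphism $\iota$ of $Y$ into a real Hilbert space ${\cal H}$ such that $\|\iota y\|^2=-\frac1{16}\ln|f(4y)|$ for $y\in M$. The function
$$
g(y)=f(y)\exp\{\|\iota y\|^2\},\qquad y\in Y,
$$
satisfies $(\ref{equ})$ and is invariant under shifts by $M^{(4n)}$. Moreover, $|g(h)|=1$ for every $h\in N$ satisfying $(\ref{kb})$, in particular for $h=2a$ with $a\in N$.}

\bigskip

{\bf Proof}. By Lemma 2, $M^{(2)}\subset P$. Hence $\mathbb{Z}a+M^{(2)}\subset N$ for each $a\in N$. In particular $na\in N$, so $h=2a$ satisfies (\ref{kb}).

The function $\psi=-\ln|f|$ on $N$ is even and nonnegative. For any subgroup $L$ contained in $N$, put
$$
B(u,v)=\psi(u+v)-\psi(u-v),\qquad u,v\in L.
$$
This function is symmetric and odd in each variable. By (\ref{eq}) for $(y_1,y_2,-y_1-y_2,0,\dots,0)$ it is biadditive; this substitution is also the first step in \cite{FG}. Taking $L=M^{(2)}$, we see that $\Phi(u,v)=B(2u,2v)/16$ is symmetric and biadditive on $M$. The function $\varphi(u)=\Phi(u,u)=\psi(4u)/16$ is continuous and nonnegative.

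Extend $\Phi$ to a bilinear form on $M\otimes\mathbb{R}$. It is nonnegative on rational combinations of elements of $M$, hence on all real ones. Factoring out its kernel and completing, we obtain ${\cal H}$ and a continuous homomorphism $\iota:M\to{\cal H}$ with $\|\iota u\|^2=\varphi(u)$. Since ${\cal H}$ is divisible, $\iota$ extends to a homomorphism on $Y$. The extension is continuous because $M$ is open. By (\ref{quad}), $g$ satisfies (\ref{equ}).

On every $L$ as above we have $B(u,v)=4\Phi(u,v)=\varphi(u+v)-\varphi(u-v)$, that is, $|g(u+v)|=|g(u-v)|$. For $a\in N$ and $z\in M$, take $L=\mathbb{Z}a+M^{(2)}$, $u=a+2z$ and $v=2z$. This gives $|g(a+4z)|=|g(a)|$.

Now put $l=f/|f|=g/|g|$ on $N$. Equation (\ref{eq}) with all $y_j=0$ gives $l^{2n}=1$. For $h=2a$ with $a\in N$, equation (\ref{kb}) gives $l(u+2h)=l(h)^2l(u)$ for all $u\in N$. Applying this $n$ times, we get $l(u+4na)=l(u)$. As $N$ generates $M$, the function $g$ is $M^{(4n)}$-invariant on $N$. It vanishes on the invariant set $Y\setminus N$.

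Finally, let $h\in N$ satisfy (\ref{kb}). Taking $u=h,2h,3h$ there, we find $\psi(4h)=16\psi(h)$. Thus $\varphi(h)=\psi(h)$ and $|g(h)|=1$.

\bigskip

The next two lemmas take the place of the decomposition result from \cite{Fe10} used in \cite{FG}, which requires a nonvanishing characteristic function.

\bigskip

{\bf Lemma 6}. {\it Assume $(a)$, and put
$$
C=\Big\{y\in M:\ \inf_{z\in M}\|\iota(y+kz)\|=0\ \text{ for every }k\ge1\Big\}.
$$
Then $C$ is an open subgroup of $M$, and $M/C$ is a free Abelian group of rank at most $r(X)$. If $C=M$, then $g$ is positive definite.}

\bigskip

{\bf Proof}. Let $\Lambda$ be the closure of $\iota(M)$ and let $V=\bigcap_{k\ge1}\Lambda^{(k)}$. Then $C=M\cap\iota^{-1}(V)$. The subgroup $V$ is closed and stable under division by positive integers. So it is a linear subspace, and it contains every linear subspace lying in $\Lambda$. Hence $\Lambda/V$ is a closed subgroup of ${\cal H}/V$ containing no line.

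The group $M$ has an open subgroup which is the product of a vector group and a compact group. The vector group is divisible and $\iota$ vanishes on the compact group, so both lie in $C$. Thus $C$ is open and $M/C$ is countable.

The group $M/C$ embeds in $\Lambda/V$. A subgroup of finite rank of $\Lambda/V$ lies in the intersection of $\Lambda/V$ with a finite-dimensional subspace. This intersection is a closed subgroup of a Euclidean space containing no line, so it is free. By Pontryagin's criterion \cite[Theorem 19.1]{Fu}, a countable torsion-free Abelian group is free if all its subgroups of finite rank are free. Hence $M/C$ is free.

To bound the rank, let $\chi:M\to\mathbb{Z}^s$ be a continuous epimorphism and let $p\mid n_0$ be a prime. We show that $s\le r_p$. Since $P\subset M\subset T$, we can extend $\chi$ to a homomorphism $T\to\mathbb{Q}^s$ by $\chi(t)=\chi(kt)/k$, where $k$ is the order of $t$ modulo $P$. The extension vanishes on $b_Y$, because $\chi$ vanishes on the compact elements of $M$. By Lemma 1, $p\nmid k$ if $p$ is odd, and $4\nmid k$ if $p=2$. So
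$$
\mathbb{Z}^s\subset\chi(T)\subset\tfrac12R^s,
$$
where $R$ is the principal ideal domain of rationals with denominators prime to $p$. The $R$-module $F$ generated by $\chi(T)$ is therefore free of rank $s$. Thus $\chi$ induces an epimorphism of $T/(T^{(p)}+b_Y)$ onto $F/F^{(p)}\cong\mathbb{Z}(p)^s$. Since $Y/T$ is torsion-free and $b_Y\subset T$, we have $T\cap(Y^{(p)}+b_Y)=T^{(p)}+b_Y$. By (\ref{rank}), $T/(T^{(p)}+b_Y)$ embeds in $D/D^{(p)}$, and $s\le r_p$.

Now let $C=M$ and $y_1,\dots,y_k\in M$. Let $y_i'$ run through a sequence in $y_i+M^{(4n)}$ along which $\iota y_i'\to0$. By Lemma 5,
$$
f(y_i'-y_j')=g(y_i-y_j)\exp\{-\|\iota y_i'-\iota y_j'\|^2\}\longrightarrow g(y_i-y_j).
$$
So the matrix $(g(y_i-y_j))$ is a limit of positive semidefinite matrices. Thus $g$ is positive definite on the subgroup $M$. It vanishes outside $M$, so it is positive definite on $Y$.

\bigskip

{\bf Lemma 7}. {\it A solution $\mu$ has the form $(\ref{form})$ if and only if $(a)$ holds and $g$ is positive definite. In this case there are $x\in X$, a symmetric Gaussian distribution $\gamma_0$ and a compact subgroup $K$ such that
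\begin{equation}\label{list}
\mu=E_x*\gamma_0*m_K*\pi,\qquad 2nx\in K,\quad\pi\in{\rm M}^1(\widetilde K),
\end{equation}
and, for all $y\in Y$,
\begin{equation}\label{sat}
ny\in N_n\quad\Longrightarrow\quad y\in A(Y,K).
\end{equation}}

{\bf Proof}. Let $\mu$ be any distribution of the form (\ref{form}), with $\widehat\gamma$ as in (\ref{gauss}), and put $H=A(Y,K)$. Then $\widehat\pi=1$ on $H^{(2)}$, so
\begin{equation}\label{between}
H^{(2)}\subset N\subset H.
\end{equation}
This gives $(a)$ with $k=2$. If $\mu$ is a solution, then $\|\iota y\|^2=\varphi(4y)/16=\varphi(y)$ on $M$. Hence $g(y)=(x,y)\widehat m_K(y)\widehat\pi(y)$, which is positive definite.

Conversely, let $(a)$ hold and let $g$ be positive definite. By Bochner's theorem $g=\widehat\lambda$ with $\lambda\in{\rm M}^1(X)$. The set $S=\{|g|=1\}$ is a closed subgroup, and $g$ is a character on it. Choose $x\in X$ with $g(y)=(x,y)$ on $S$, and put $\pi=\lambda*E_{-x}$. Then $\widehat\pi=1$ on $S$, so
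\begin{equation}\label{cov}
g(u+h)=(x,h)g(u),\qquad u\in Y,\ h\in S.
\end{equation}
By Lemma 5, $M^{(2)}\subset S$.

Let $ny=u_1+\dots+u_n$ with $u_j\in N$. We claim that $2y\in S$. By (\ref{refl}), $v=2y-u_1\in N$. If $n$ is odd, then $y\in M$, because both $2y$ and $ny$ lie in $M$. If $n$ is even, then
$$
ny=(n/2)u_1+(n/2)v\in N_2\subset N_{n-2},
$$
because $N$ contains all multiples of its elements, and Lemmas 1 and 5 give $|g(2y)|=1$. The claim follows in both cases. Equation (\ref{equ}) for $g$, together with (\ref{cov}), now gives $(2nx,y)=1$.

Let $H$ be the subgroup generated by all $y$ with $ny\in N_n$. It contains $N$, so it is open, and $K=A(X,H)$ is compact. Condition (\ref{sat}) holds by construction. We have shown that $2nx\in K$ and $H^{(2)}\subset S$. Hence $\pi$ is concentrated on $A(X,H^{(2)})=\widetilde K$. Finally, $\widehat\pi$ vanishes outside $H$, so $\pi=m_K*\pi$. This gives (\ref{list}) with $\widehat\gamma_0(y)=\exp\{-\|\iota y\|^2\}$.

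\bigskip

{\bf Proof of Theorem 1}. We have $K_\mu=A(X,M)$, so $M$ is the character group of $X/K_\mu$. By duality, a continuous epimorphism $M\to\mathbb{Z}$ would give a circle subgroup of $X/K_\mu$. Hence $M$ has no nonzero discrete free factor-group.

Condition $(c)$ implies $(a)$ by Lemma 4. If $(b)$ holds, then the discrete torsion-free group $M/(M\cap T)$ is finitely generated by Lemma 3. It is therefore free, hence zero, and $(a)$ holds by Lemma 2. Thus $(a)$ holds in all cases. By Lemma 6, $M/C$ is discrete and free, so $C=M$ and $g$ is positive definite. Lemma 7 gives (\ref{form}). The last assertion of the theorem follows from (\ref{between}).

\bigskip

{\bf Remark 1}. If $\widehat\mu$ has no zeros, then $(a)$ holds and $K_\mu=\{0\}$. So Theorem 1 contains \cite[Theorem 1]{FG}. The condition $K_\mu=\{0\}$ only says that $\{\widehat\mu\ne0\}$ generates $Y$. For example, it holds for the solution on $\mathbb{Z}(2)^2$ whose characteristic function takes the values $1,\frac12,\frac12,0$.

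\bigskip

We now determine the groups on which the absence of zeros can be replaced by this condition alone.

\bigskip

{\bf Theorem 2}. {\it Every solution $\mu$ with $K_\mu=\{0\}$ belongs to $\Gamma(X)*{\rm M}^1(X_{(2)})$ if and only if $X$ has no circle subgroup and satisfies $(b)$ or $(c)$.}

\bigskip

{\bf Proof}. Sufficiency follows from Theorem 1. For necessity we use two facts. First, a solution on a compact subgroup of $X$ is a solution on $X$. Second, a real even function $f$ on a countable discrete Abelian group with $f(0)=1$ and $\sum_{y\ne0}|f(y)|\le1$ is a characteristic function, since its Fourier series is nonnegative.

If $X$ has a circle subgroup, we use the example from \cite[Remark 2]{FG}, which goes back to \cite{Ru}. On $\mathbb{Z}$ put $f(k)=e^{-k^2}$ for even $k$ and $f(k)=e^{-k^2+\varepsilon}$ for odd $k$, with small $\varepsilon>0$. This defines a solution whose characteristic function has no zeros. It violates the inequality $|\widehat\mu(y)|^4\le|\widehat\mu(2y)|$, which holds throughout $\Gamma(X)*{\rm M}^1(X_{(2)})$.

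Suppose now that $(c)$ fails. If $n\not\equiv2\pmod4$, put $G_1=G$. If $n\equiv2\pmod4$, choose $x_0\in X$ of order 2 and put $G_1=G+\{0,x_0\}$. The character group $D_1$ of $G_1$ is isomorphic to $D$ or, in the second case only, to $D\times\mathbb{Z}(2)$. For a prime $p\mid n_0$ the space $D_1/D_1^{(p)}$ has dimension $r_p$. By the Chinese remainder theorem, the natural map
\begin{equation}\label{crt}
D_1\longrightarrow\prod_{p\mid n}D_1/D_1^{(p)}
\end{equation}
is onto. We need one more lemma.

\bigskip

{\bf Lemma 8}. {\it Suppose that $(c)$ fails. Let $a_1,a_2,\dots$ be a nonempty finite or infinite sequence in $D_1$ such that

$(i)$ for each prime $p\mid n_0$, any $n$ or fewer of its terms are linearly independent in $D_1/D_1^{(p)}$;

$(ii)$ if $n\equiv2\pmod4$, then $(x_0,a_i)=-1$ for all $i$.

\noindent Put $f(0)=1$, $f(\pm a_i)=2^{-i-1}$, and $f=0$ elsewhere on $D_1$. Then $f$ is the characteristic function of a solution on $G_1$ which, as a distribution on $X$, does not have the form $(\ref{form})$.}

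\bigskip

{\bf Proof}. Put $n_1=n/2$ if $n\equiv2\pmod4$, and $n_1=n$ otherwise. The numbers $n_1$ and $n_0$ have the same prime divisors, and multiplication by any of these primes is injective on $D_1$.

Consider an integer combination $\sum k_ia_i$ with at most $n$ nonzero coefficients. If it lies in $D_1^{(n_1)}$, then applying $(i)$ and cancelling one prime at a time shows that $n_1$ divides all $k_i$. If it equals zero, the cancellation can be repeated indefinitely, so all $k_i=0$. In particular, the elements $0,\pm a_i$ are distinct and $2a_1$ is not among them. So $f$ is a well-defined characteristic function with $f(a_1)\ne0=f(2a_1)$. By (\ref{between}) this excludes (\ref{form}).

We verify (\ref{equ}). The substitution $(u_j,y)\mapsto(u_j-2y,-y)$ exchanges its two sides, so we may assume that all $u_j$ lie in $\{0,\pm a_1,\pm a_2,\dots\}$. Collecting terms, we get $ny=\sum k_ia_i$ with $\sum|k_i|\le n$ and $n_1\mid k_i$.

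If all $k_i=0$, then $2y=0$ and (\ref{equ}) is trivial. If $\sum|k_i|=n_1=n/2$, then $2y=\pm a_i$ for some $i$, contrary to $(ii)$. In the remaining case $\sum|k_i|=n$, so the tuple has no zeros and no pair of opposite entries. If $n_1=n$, all $u_j$ equal $y$. If $n_1=n/2$, the tuple consists of $n/2$ copies of some $u$ and $n/2$ copies of some $v$, possibly equal to $u$, and $2y=u+v$. Either way, the elements $u_j-2y$ are the elements $-u_j$ in some order. Since $f$ is even, (\ref{equ}) holds.

\bigskip

We return to Theorem 2. It remains to treat the case where $(c)$ fails and $r(X)=\infty$. It suffices to find a sequence as in Lemma 8 which generates $D_1$. Indeed, the set $\{\widehat\mu\ne0\}$ is the preimage of $\{0,\pm a_1,\pm a_2,\dots\}$ in $Y$, so it then generates $Y$, and $K_\mu=\{0\}$.

Let $t_1,t_2,\dots$ generate $D_1$. At step $s$ choose $b_{s1},\dots,b_{sn}$ which, for each prime $p\mid n_0$, are linearly independent in $D_1/D_1^{(p)}$ modulo the span of $t_s$ and of all $b_{ij}$ with $i<s$. This is possible because these spaces are infinite-dimensional and (\ref{crt}) is onto. Put
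$$
b_{s0}=t_s-b_{s1}-\dots-b_{sn}.
$$
If $n\equiv2\pmod4$, we take the generators with $(x_0,t_s)=-1$, and we use (\ref{crt}) to arrange $(x_0,b_{sj})=-1$ for $1\le j\le n$ as well. Then $(x_0,b_{s0})=-1$ because $n$ is even.

The elements $b_{sj}$ generate $D_1$ and satisfy $(ii)$. Consider a nontrivial linear relation among them in $D_1/D_1^{(p)}$, and the largest $s$ occurring in it. By the choice made at step $s$, the coefficients of $b_{s0},\dots,b_{sn}$ are all equal. So the relation has at least $n+1$ nonzero coefficients, and $(i)$ holds. Theorem 2 is proved.

\bigskip

Next we drop all additional assumptions on $\mu$.

\bigskip

{\bf Theorem 3}. {\it Every solution on $X$ has the form $(\ref{form})$ if and only if either $r(X)=0$, or $r(X)=1$, $n$ is even and $X_{(2)}=\{0\}$. For $n\not\equiv2\pmod4$ this condition means that $c_X$ has no element of order $n$.}

\bigskip

{\bf Proof}. Let $\mu$ be a solution. If $r(X)=0$, then $(a)$ holds by Lemmas 3 and 2. Lemma 6 shows that $C=M$ and $g$ is positive definite, and Lemma 7 gives (\ref{form}).

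Let $r(X)=1$ and let $(c)$ hold. By Lemmas 4 and 5, $|g|=1$ on $M$ and
\begin{equation}\label{jensen}
g(h+u)g(h-u)=g(h)^2,\qquad h,u\in M.
\end{equation}
Fix $u\in M$ and $c\in C$, and let $v$ run through a sequence in $c+M^{(4n)}$ with $\iota v\to0$. Then $f(v)\to g(c)$ and $f(u+v)\to g(u+c)\exp\{-\|\iota u\|^2\}$. The Cauchy--Schwarz inequality gives
$$
|f(u+v)-f(u)f(v)|^2\le(1-|f(u)|^2)(1-|f(v)|^2),
$$
and the right-hand side tends to zero. Hence $g(u+c)=g(u)g(c)$. By Lemma 6, either $M=C$ or $M=C\oplus\mathbb{Z}e$ for some $e$. In the latter case (\ref{jensen}) gives $g(ke)=g(e)^k$ for all $k\in\mathbb{Z}$ by induction. So $g$ is a character on $M$ and vanishes outside $M$. It is therefore positive definite, and Lemma 7 applies.

We turn to necessity. Suppose that $r(X)\ge1$ and $(c)$ fails. Since (\ref{crt}) is onto, there is a one-term sequence $a_1$ satisfying the conditions of Lemma 8. This gives a solution not of the form (\ref{form}).

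In the only remaining case $n$ is even and $r(X)\ge2$. Choose $a,b\in D$ linearly independent in $D/D^{(p)}$ for all primes $p\mid n_0$. Cancelling primes as in Lemma 8, we see that $L=\mathbb{Z}a+\mathbb{Z}b$ is free of rank 2, and that $n_0z\in L$ implies $z\in L$ for $z\in D$. Put
$$
f(ja+kb)=(-1)^{jk}\exp\{-3(j^2+k^2)\},\qquad f=0\ \text{ on }D\setminus L.
$$
The sign $(-1)^{jk}$ is borrowed from the study of the Kac--Bernstein equation on $\mathbb{T}^2$, see \cite[\S 9]{FeB}. Since $\sum_{y\ne0}|f(y)|<1$, this is the characteristic function of a distribution $\mu$ on $G$.

If $u_j\in L$ and $\sum u_j=ny=n_0(2y)$, then $2y\in L$. So (\ref{equ}) follows from (\ref{quad}) for the forms $j^2+k^2$ and $jk$ on $L$. By the symmetry of the two sides of (\ref{equ}), $\mu$ is a solution. Its function $g$ equals $(-1)^{jk}$ on the preimage of $ja+kb$ in $Y$. Thus $|g|=1$ on $M$, but $g$ is not a character of $M$, so it is not positive definite. By Lemma 7, $\mu$ does not have the form (\ref{form}).

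Finally, let $n\not\equiv2\pmod4$. Then $n$ and $n_0$ have the same prime divisors. As $c_X$ is divisible, $r(X)=0$ means that $c_X$ has no element of order $n$. The second alternative cannot occur, since for $4\mid n$ the equality $X_{(2)}=\{0\}$ gives $r(X)\le r_2=0$. Theorem 3 is proved.

\bigskip

It remains to decide which distributions of the form (\ref{form}) are solutions.

\bigskip

{\bf Theorem 4}. {\it The solutions of the form $(\ref{form})$ are exactly the distributions $(\ref{list})$, with $\gamma_0$ symmetric Gaussian and $K$ compact, that satisfy $(\ref{sat})$. For $n\not\equiv2\pmod4$, condition $(\ref{sat})$ is equivalent to $K^{(n)}=K$. On the groups described in Theorem $3$ there are no other solutions.}

\bigskip

{\bf Proof}. One inclusion is Lemma 7. Conversely, assume (\ref{list}) and (\ref{sat}), and put $H=A(Y,K)$. If one side of (\ref{equ}) is nonzero, then $ny\in N_n$, so $y\in H$. For such $y$ each factor of $\widehat\mu$ satisfies (\ref{equ}). For $\widehat E_x$ this follows from $(2nx,y)=1$, for $\widehat\gamma_0$ from (\ref{quad}), and for $\widehat m_K\widehat\pi$ from its invariance under $H^{(2)}$. Thus $\mu$ is a solution.

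By duality, $K^{(n)}=K$ means that $ny\in H$ implies $y\in H$. Since $N_n\subset H$, this gives (\ref{sat}). Conversely, assume (\ref{sat}) and let $ny\in H$. By (\ref{between}), $n(2y)\in N$, so $2y\in H$. If $n$ is odd, it follows that $y\in H$. If $4\mid n$, it follows that $ny\in H^{(2)}\subset N$, and again $y\in H$ by (\ref{sat}). The last assertion is Theorem 3.

\bigskip

{\bf Remark 2}. If $X$ is the product of $\mathbb{R}^d$ and a totally disconnected group, then $r(X)=0$. So Theorems 3 and 4 solve (\ref{eq}) completely on such groups for every $n\ge3$.

In general the answer depends on $n$. Let $\Sigma$ be the solenoid with character group $\mathbb{Z}[1/2]$. Here $r_2=0$ and $r_p=1$ for odd $p$. All solutions on $\Sigma$ have the form (\ref{form}) exactly when $n$ is even. On $\Sigma^2$ and on $\Sigma\times\mathbb{Z}(2)$ this happens exactly when $4\mid n$. These groups are finite-dimensional and have no circle subgroup. Hence $X/K_\mu$ cannot be replaced by $X$ in Theorem 1. On groups that fail the condition of Theorem 3, we do not classify the solutions that are not of the form (\ref{form}).

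\bigskip

{\bf Remark 3}. The subgroup $\widetilde K$ in (\ref{form}) cannot be replaced by $X_{(2)}$. Let $X=\mathbb{Z}(4)$, let $n$ be odd, and let $\mu$ give the points $0,1,2,3$ the masses $\frac13,\frac16,\frac13,\frac16$. By Theorem 4 with $K=\{0,2\}$, $\mu$ is a solution. On the other hand, Gaussian distributions on $X$ are degenerate. So a convolution $\gamma*m_{K'}*\pi$ with $\pi\in{\rm M}^1(X_{(2)})$ is either uniform on $X$ or concentrated on a coset of $\{0,2\}$.

\end{document}
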